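\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pen}{pen}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Recovering the Additive Matrix Autoregressive Model\\ from Data Recorded at an Unknown Slower Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matrix time series are often recorded less frequently than their components interact. A Gaussian first-order vector autoregression, or bilinear matrix autoregression, observed at every $k$-th step is again a model of the same type with different coefficients. Its true network therefore cannot be recovered when $k$ is unknown. We prove that the additive matrix autoregressive model does not have this defect. Under an explicit non-degeneracy condition, the observed autocovariances determine $k$ and both transition matrices, up to a sign when $k$ is even. The error covariance is unrestricted, and the result extends to aggregation with unknown weights and to measurement error. We give a polynomial-time procedure that finds $k$ and estimates both matrices at the minimax rate in spectral norm. For matrices of comparable dimensions, it recovers both networks exactly from a number of observations that does not grow with the dimension. It also estimates their low-rank and sparse components at the minimax rate. For bounded $k$, the lower bounds hold even for an observer who sees every hidden step, so slow recording costs only a constant factor.
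\end{abstract}

\section{Introduction}

High-dimensional autoregressions are used in macroeconomics, finance and neuroscience to forecast, and also to learn which series drive which \cite{BM}. When each observation is a matrix, such as a table of indicators by countries, the main candidates are the bilinear model \cite{CXY,XSKM} and the additive model \cite{Zhang}. Ghosh, Roy and Chakraborty \cite{GRC} brought the additive model to high dimensions with low-rank plus sparse transition matrices, and \cite{GCR} extends it to tensors. Their main argument for it is interpretability. One matrix describes how indicators act on one another and a second describes how countries do. They draw both as directed networks from quarterly Eurozone data.

This reading presumes that the system moves once per observation. If it moves $k$ times, for an unknown $k$, three problems arise.

\begin{enumerate}
\item[(a)] The fitted edges describe paths of length up to $k$. Section~\ref{sec:perf} gives an example in which the additive fit has no edge in common with the truth.
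\item[(b)] The data may not determine the fast dynamics. This is the classical aliasing problem \cite{Phillips,HS}. Known remedies use independent non-Gaussian shocks with known $k$ \cite{Gong,TFS}, or some series recorded at the fast rate \cite{ADF}, or they return an equivalence class of graphs \cite{Hyt}. Mlikota \cite{Mli} identifies the latent frequency of an autoregression from the way aggregation changes its ARMA form. The exception there is the point-sampled first-order model, in which the frequency is not identified.
\item[(c)] Even an identified model has to be estimated. The observed transition matrix is a $k$-th power, which has more unknown entries than there are data points. It need not be low-rank plus sparse in any useful sense, and least squares for its root is not convex.
\end{enumerate}

In this paper, we resolve all three problems for the additive model. The starting point is that the $k$-th power of a Kronecker sum is a sum of $k+1$ Kronecker products. The number of terms reveals $k$, and the spaces spanned by the factors determine the two transition matrices (Theorem~\ref{thm:id}). We turn this argument into a polynomial-time estimator that needs only $T\gtrsim d_1/d_2+d_2/d_1$ observations of a $d_1\times d_2$ matrix (Theorem~\ref{thm:main}). Its errors match lower bounds that hold when every step is observed (Theorem~\ref{thm:low}). To our knowledge, no published result identifies an unknown sampling rate and attains minimax rates for the fast dynamics in a high-dimensional autoregression.

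We borrow several tools. The rearrangement of a Kronecker product is due to Van Loan and Pitsianis \cite{VP}. The rank of a power of a positive definite Kronecker sum appears in Hasegawa \cite{Has}, in a study of tensor compression. Our way of extracting the factors resembles the shift invariance behind ESPRIT \cite{RK}. We also use a Yule--Walker Dantzig selector as in \cite{HLL}, the semidefinite form of the Haagerup norm \cite{Wat}, a moment bound for Gaussian tensor products \cite{HT,Pis}, estimation by monotone variational inequalities \cite{JN}, and the decomposition analysis of \cite{ANW}.

Section~\ref{sec:model} describes the model and the algorithm. Section~\ref{sec:theory} states the identification result and the error bounds. Section~\ref{sec:perf} compares them with the best possible performance, and Section~\ref{sec:disc} concludes. All proofs are in the appendix.

\section{Additive Matrix Autoregressive Model Recorded at a Slower Rate}\label{sec:model}

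\subsection{Background}

We vectorize matrices by rows and use lower case for the result, so that $U\otimes V$ represents $Y\mapsto UYV'$. Write $A\oplus B=A\otimes I+I\otimes B$.

Suppose that $x_s=\Phi x_{s-1}+e_s$ is Gaussian with unrestricted error covariance, and that we record $y_t=x_{kt}$. Then $y_t$ is itself a first-order autoregression with transition matrix $\Phi^k$. Hence $(k,\Phi)$ cannot be told from $(1,\Phi^k)$. The bilinear restriction does not help, because $(A\otimes B)^k=A^k\otimes B^k$. The additive class, in contrast, is not closed under powers:
\begin{equation}\label{binom}
(A\oplus B)^k=\sum_{n=0}^k\binom kn A^{k-n}\otimes B^n .
\end{equation}

\subsection{The model}

The latent process in $\R^{d_1\times d_2}$ is stationary and follows the additive model
\begin{equation}\label{latent}
X_s=AX_{s-1}+X_{s-1}B'+E_s .
\end{equation}
Here $e_s$ is white noise with covariance $\Sigma\succ0$, and $\Phi=A\oplus B$ has spectral radius below one. We observe
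\begin{equation}\label{obs}
Y_t=\sum_{j=0}^{k-1}w_jX_{kt-j}+\eta_t ,
\end{equation}
where $\eta_t$ is white measurement error, uncorrelated with $X$, with covariance $\Sigma_\eta\succeq0$. The integer $k$, the scalar weights $w_j$ and both covariances are unknown. \emph{Point sampling} is the case $Y_t=X_{kt}$. Flow variables correspond to $w_j\equiv1$.

The pairs $(A,B)$ and $(A+cI,B-cI)$ give the same $\Phi$, so we always impose $\tr B=0$. For even $k$, replacing $X_s$ by $(-1)^sX_s$ and $w_j$ by $(-1)^jw_j$ changes the sign of $\Phi$ and leaves the data unchanged. Thus $(A,B)$ can at best be known up to a sign $\sigma$ with $\sigma^k=1$.

Let $\Pi=\Phi^k$, $\Gamma=\E x_sx_s'$ and $\Gamma_h=\E y_{t+h}y_t'$. Under point sampling, $\Gamma_h=\Pi^h\Gamma$ for $h\ge0$, and we set $m=0$ and $g=1$. In general,
\[
\Gamma_h=\sum_{i,j}w_iw_j\Phi^{kh-i+j}\,\Gamma\qquad(h\ge1),
\]
and we set $m=1$ and $g(x)=\sum_{i,j}w_iw_jx^{k-i+j}$. In both cases,
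\begin{equation}\label{yw}
G:=\Gamma_m=g(\Phi)\Gamma,\qquad G_+:=\Gamma_{m+1}=\Pi G .
\end{equation}

\subsection{Estimation of the parameters}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. For square matrices of order $n$, put
\[
\ip UV=\tr(UV')/n,\qquad |U|=\|U\|_F/\sqrt n,\qquad |U|_*=\|U\|_*/n .
\]
Orthogonality and distances between matrices refer to this inner product. Let $P_0$ be the projection onto matrices of trace zero, and set $N=d_1d_2$ and $D=d_1+d_2$.

For an $N\times N$ matrix $M$, define the linear map $\cR_M:\R^{d_2\times d_2}\to\R^{d_1\times d_1}$ by
\[
\ip U{\cR_M(V)}=\ip M{U\otimes V}.
\]
Thus $\cR_{U\otimes V}(Z)=\ip VZ\,U$. The Hilbert--Schmidt norm of $\cR_M$ is $|M|$. We denote its spectral and nuclear norms by $|M|_\vee$ and $|M|_\wedge$.

The data are split into two halves, $Y_{-T-1},\dots,Y_0$ and $Y_1,\dots,Y_{T+2}$. In either half, with $t$ running over its last $T$ indices, let
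\[
\hat G=\frac1T\sum_t y_{t-1}y_{t-1-m}',\qquad \hat G_+=\frac1T\sum_t y_ty_{t-1-m}' .
\]
The basic scale is
\[
\delta=\frac{D}{\sqrt{NT}}=\sqrt{\frac{d_1}{Td_2}}+\sqrt{\frac{d_2}{Td_1}} .
\]
The algorithm takes as input $m$, the bounds $K$, $\bar k$, $\alpha_1$, $\alpha_2$ of Section~\ref{sec:theory}, and a constant $C_0$. It returns zeros if a step is undefined.

\medskip\noindent\textbf{Step 1: the slow transition matrix (first half).}
Let $K_1=(2K)^{\bar k}$. Let $\mathcal C$ be the set of $M$ with $\|M\|\le K_1$ that can be written as $\sum_iU_i\otimes V_i$ with $\sum_iU_iU_i'\preceq K_1I$ and $\sum_iV_iV_i'\preceq K_1I$. Compute
\[
\hat\Pi\in\arg\min\{|M|_\wedge:\ M\in\mathcal C,\ |\hat G_+-M\hat G|_\vee\le C_0\delta\}.
\]
This is a semidefinite program. Indeed, $M$, $\sum U_iU_i'$ and $\sum V_iV_i'$ are linear functions of the positive semidefinite matrix $\sum z_iz_i'$, where $z_i$ stacks the entries of $U_i$ and $V_i$.

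\medskip\noindent\textbf{Step 2: the number of steps and a root.}
Let $\hat k+1$ be the number of singular values of $\cR_{\hat\Pi}$ above $\sqrt\delta$. Let $\hat{\mathcal U}$ and $\hat{\mathcal W}$ be the spans of the $\hat k$ leading left singular vectors of $P_0\cR_{\hat\Pi}$ and of $\cR_{\hat\Pi}P_0$. Given an orthonormal basis $(W_j)$ of $\hat{\mathcal W}$, let $Z_1$ minimize
\begin{equation}\label{shift}
q(Z)=\Big(\sum_j\dist^2(ZW_j,\ \R I+\hat{\mathcal U})\Big)^{1/2}
\quad\text{over } Z\in\hat{\mathcal U},\ |Z|=1 .
\end{equation}
This is an eigenvalue problem of order $\hat k$. Define $Z_2$ in the same way with rows and columns exchanged. Project $\hat\Pi$ on the matrices $Z_1^i\otimes Z_2^j$ with $i+j\le\hat k$, and call the coefficients $\pi_{ij}$. Let $a$ be a real $\hat k$-th root of $\pi_{\hat k,0}$, and put
\[
\tilde A=aZ_1+\frac{\pi_{\hat k-1,0}}{\hat k a^{\hat k-1}}\,I,\qquad
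\tilde B=\frac{\pi_{\hat k-1,1}}{\hat k a^{\hat k-1}}\,Z_2 .
\]

\medskip\noindent\textbf{Step 3: a linear refit (second half).}
The coefficient of $B^{k-1}$ in \eqref{binom} is $kA$, so $A$ can be read from a linear regression. Form a block matrix $\mathsf G$ and a block row $\mathsf b$ with blocks
\[
\mathsf G_{nl}=\cR_{\hat G}(\tilde B'^n\tilde B^l),\qquad
\mathsf b_l=\cR_{\hat G_+}(\tilde B^l),\qquad 0\le n\le\hat k,\quad 0\le l\le3\hat k .
\]
Set $(\hat U_0,\dots,\hat U_{\hat k})=\mathsf b\mathsf G'(\mathsf G\mathsf G')^{-1}$ and $\check A=\hat U_{\hat k-1}/\hat k$. Define $\check B$ symmetrically, and write $\check\theta=(\check A,\check B)$.

\medskip\noindent\textbf{Step 4: low-rank plus sparse components (second half).}
For $\theta=(U,V)$, let $\Pi_\theta=(U\oplus V)^{\hat k}$, and let $\dot\Pi_\theta[h]$ be its derivative in the direction $h=(h_1,h_2)$. Pairs carry the sum of the two inner products, and $\mathbb H=\{h:\tr h_2=0\}$. For a polynomial $\gamma$, put $J_{\theta,\gamma}[h]=\dot\Pi_\theta[h]\,\gamma(U\oplus V)$.

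Call $\gamma$ \emph{admissible} if its degree is at most $2\hat k$ and its absolute coefficients sum to at most $K^2$. Choose an admissible $\hat\gamma$ that maximizes
\begin{equation}\label{gam}
\min_{h\in\mathbb H,\ |h|=1}\ip{\dot\Pi_{\check\theta}[h]\hat G}{J_{\check\theta,\gamma}[h]} .
\end{equation}
This is another semidefinite program. Define $F=(F_1,F_2)$ by
\[
\ip{F(\theta)}h=\ip{\Pi_\theta\hat G-\hat G_+}{J_{\theta,\hat\gamma}[h]} .
\]
For $\xi=(L_1,S_1,L_2,S_2)$, let $\theta(\xi)=(L_1+S_1,L_2+S_2)$ and
\[
\pen(\xi)=\sum_{j=1}^2\frac{\lambda_{L_j}\|L_j\|_*+\lambda_{S_j}\|S_j\|_1}{d_j},
\]
\[
\lambda_{L_j}=C_0\sqrt{\frac{d_j(d_j+\log D)}{NT}},\qquad
\lambda_{S_j}=C_0\Big(\sqrt{\frac{d_j\log D}{NT}}+\frac{\alpha_j}{d_j}\Big).
\]
Let $\mathcal K$ be the set of $\xi$ such that $\|L_j\|_\infty\le\alpha_j/d_j$, $\theta(\xi)\in\mathbb H$, and each component of $\theta(\xi)-\check\theta$ has spectral norm at most $\sqrt\delta$. The estimator is any $\hat\xi\in\mathcal K$ with
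\begin{equation}\label{vi}
\ip{F(\theta(\hat\xi))}{\theta(\xi)-\theta(\hat\xi)}+\pen(\xi)-\pen(\hat\xi)\ge0
\qquad\text{for all }\xi\in\mathcal K .
\end{equation}

Under point sampling one may take $\hat\gamma=1$. Then \eqref{vi} is the optimality condition for the penalized least squares criterion of \cite{GRC}, with $\Phi^{\hat k}$ in place of $\Phi$ and restricted to $\mathcal K$. Lemma~\ref{lem:mono} shows that $F$ is monotone on this compact convex set. A solution therefore exists and can be approximated in polynomial time by standard methods \cite{Nem}. As usual, we analyze exact solutions of each step.

\section{Theoretical Results}\label{sec:theory}

We measure the error of the four components by
\[
e^2=\min_{\sigma=\pm1,\ \sigma^k=1}\ \sum_{j=1}^2
\frac{\|\hat L_j-\sigma L_j\|_F^2+\|\hat S_j-\sigma S_j\|_F^2}{d_j}.
\]
The weights $1/d_j$ reflect the identity $|U\oplus V|^2=|U|^2+|V|^2$, valid when $\tr V=0$.

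\medskip\noindent\textbf{Additional notation:}
Let $\theta_0=(A,B)$, and let $\cP_j(A)$ be the span of $I,A,\dots,A^j$. Positive constants $C$ and $c$ depend only on $K$ and $\bar k$, and may change from line to line. An event has \emph{high probability} if, for any constant $\varepsilon>0$ fixed in advance, its constants can be chosen so that it fails with probability at most $\varepsilon D^{-2}$. The number of such events that we use is bounded in terms of $\bar k$.

\medskip
Theorem~\ref{thm:id} settles identification. We then list the assumptions needed for estimation. Lemmas~\ref{lem:pi}--\ref{lem:mono} control Steps 1, 2 and 4, and Theorem~\ref{thm:main} gives the final bounds.

\begin{thm}\label{thm:id}
Let $\nu$ be the smaller of the degrees of the minimal polynomials of $A$ and $B$, and suppose $\nu\ge2k$. Suppose that a second model of the form \eqref{latent}--\eqref{obs}, with parameters $(k^\dagger,A^\dagger,B^\dagger)$ and $k^\dagger<\nu$, has the same autocovariances. Assume either that $\Gamma_1$ is invertible or that both models are point-sampled. Then $k^\dagger=k$ and $(A^\dagger,B^\dagger)=\sigma(A,B)$ for a sign $\sigma$ with $\sigma^k=1$.
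\end{thm}

No distributional assumption is made, and the eigenvalues of $\Phi$ may lie anywhere in the open unit disc. For almost every $(A,B)$, we have $\nu=\min(d_1,d_2)$. In a $16\times11$ panel such as that of \cite{GRC}, the theorem covers every $k\le5$, including monthly dynamics recorded quarterly. Some condition on both matrices is needed: if $B=0$, then $\Pi=A^k\oplus0$ is again additive.

\begin{assumption}\label{a1}
The sequences $(e_s)$ and $(\eta_t)$ are Gaussian and independent. For known $K\ge1$ and $\bar k$, we have $k\le\bar k$ and $K^{-1}I\preceq\Sigma\preceq KI$. Each of $\|\Sigma_\eta\|$, $\|A\|$, $\|B\|$, $\sum_j|w_j|$ and $\sum_{j\ge0}\|\Phi^j\|$ is at most $K$.
\end{assumption}

\begin{assumption}\label{a2}
For every real polynomial $p(x)=\sum p_jx^j$ of degree at most $2k-1$,
\[
\min\{|p(A)|,\ |p(B)|\}\ge K^{-1}\Big(\sum_j p_j^2\Big)^{1/2}.
\]
\end{assumption}

\begin{assumption}\label{a3}
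Either the data are point-sampled and $m=0$, or $m=1$ and $\|g(\Phi)^{-1}\|\le K$.
\end{assumption}

\begin{assumption}\label{a4}
$A=L_1+S_1$ and $B=L_2+S_2$. The matrix $L_j$ has rank at most $R_j$ and $\|L_j\|_\infty\le\alpha_j/d_j$. The matrix $S_j$ has at most $s_j$ non-zero entries, where $s_j\ge d_j\ge R_j$.
\end{assumption}

\begin{itemize}
\item Assumption~\ref{a1} bounds the spectral density. It imposes no Kronecker structure on the error covariances.
\item Assumption~\ref{a2} is the quantitative form of $\nu\ge2k$. By Schur's inequality, $|p(A)|^2$ is at least the average of $|p(\lambda)|^2$ over the eigenvalues of $A$. The condition therefore holds, with $K$ free of the dimension, if each spectrum contains $2k$ separated groups that each hold a fixed fraction of the eigenvalues. It also holds for non-zero multiples of directed cycles of length at least $2k$, whose relevant powers are orthogonal. A bounded perturbation of rank $R\ll d_j$ changes $|p(\cdot)|$ by only $O(\sqrt{R/d_j})$.
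\item Assumption~\ref{a3} is empty under point sampling. For flows, $g(x)=x(1-x^k)^2/(1-x)^2$, so it amounts to a bound on $\|\Phi^{-1}\|$.
\item Assumption~\ref{a4} is the structure used in \cite{GRC}, with the spikiness bound of \cite{ANW}. We count the diagonals in $s_j$ because the normalization $\tr B=0$ shifts them. This assumption is needed only for Step 4.
\end{itemize}

In the three lemmas below, Assumptions~\ref{a1}--\ref{a3} hold, $C_0$ is a sufficiently large constant, and $\delta\le c$.

\begin{lem}\label{lem:pi}
With high probability, $|\hat\Pi-\Pi|\le C\delta$ and $\hat k=k$.
\end{lem}

\begin{lem}\label{lem:root}
Let $M$ be any matrix with $\|M\|\le K_1$ and $|M-\Pi|\le\epsilon\le c$. Run Step 2 with $M$ in place of $\hat\Pi$ and with $\hat k=k$. Then $\|\tilde A\|,\|\tilde B\|\le C$, and
\[
|\tilde A-\sigma A|+|\tilde B-\sigma B|\le C\epsilon
\]
for a sign $\sigma$ with $\sigma^k=1$. Moreover, $|\dot\Pi_{\theta_0}[h]|\ge c|h|$ for all $h\in\mathbb H$.
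\end{lem}

\begin{lem}\label{lem:mono}
Let $\mathcal B$ be the set of $\theta$ whose components are within $2\sqrt\delta$ of those of $\theta_0$ in spectral norm. There is a constant $\mu>0$ such that, with high probability, the following holds whenever $\hat k=k$ and $\check\theta\in\mathcal B$. For all $\theta,\bar\theta\in\mathcal B\cap\mathbb H$,
\[
\ip{F(\theta)-F(\bar\theta)}{\theta-\bar\theta}\ge\mu|\theta-\bar\theta|^2 ,
\]
and for $j=1,2$,
\[
\|F_j(\theta_0)\|\le\lambda_{L_j},\qquad
\|F_j(\theta_0)\|_\infty+4\mu\alpha_j/d_j\le\lambda_{S_j}.
\]
For even $k$, the same holds with $-\theta_0$ in place of $\theta_0$.
\end{lem}

\begin{thm}\label{thm:main}
There are constants $C_0$ and $C$, depending only on $K$ and $\bar k$, with the following property. Suppose that Assumptions~\ref{a1}--\ref{a3} hold and that
\[
T\ge C\,(d_1/d_2+d_2/d_1).
\]
Then, with probability at least $1-D^{-2}$, we have $\hat k=k$ and, for a sign $\sigma$ with $\sigma^k=1$,
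\begin{equation}\label{spec}
\|\check A-\sigma A\|+\|\check B-\sigma B\|\le C\delta .
\end{equation}
If Assumption~\ref{a4} also holds, then on the same event
\begin{equation}\label{rate}
e^2\le C\sum_{j=1}^2\Big\{\frac{R_jd_j+s_j\log D}{T\,d_1d_2}+\frac{s_j\alpha_j^2}{d_j^3}\Big\}.
\end{equation}
\end{thm}

The bound \eqref{spec} needs no sparsity, and it controls every entry. Suppose that the non-zero entries of $A$ and $B$ have modulus at least $\beta$. Thresholding $\check A$ and $\check B$ at $\beta/2$ then recovers both directed networks exactly as soon as $C\delta<\beta/2$. If $d_1\asymp d_2$, this takes $O(\beta^{-2})$ observations in any dimension. In the same way, the supports of $S_1$ and $S_2$ are recovered if their non-zero entries have modulus at least $\beta$ and $C\delta+\alpha_j/d_j<\beta/2$.

The first term in \eqref{rate} is the number of free parameters, with a logarithm for locating the sparse entries, divided by the number of scalar observations. The second is the price of separating $L_j$ from $S_j$ under a spikiness bound. For comparison, the sampling terms for $A$ in \cite{GRC} are of order $(R_1d_1+s_1\log d_1)/T$ in squared Frobenius norm, and they require $k=1$. Ours have $Td_2$ in the denominator and allow $k$ to be unknown, at the cost of Assumption~\ref{a2}.

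\section{Performance Evaluation}\label{sec:perf}

The comparisons in this section are analytical. We report no simulations.

\subsection{Ignoring the hidden steps}

Let $C_1$ and $C_2$ be cyclic shift matrices of orders $d_1,d_2\ge2k$. Take $A=aC_1$ and $B=bC_2$ with $a,b>0$ and $a+b<1$. Let $\Sigma=I-\Phi\Phi'$, so that $\Gamma=I$, and use point sampling with $k\ge2$. Assumptions~\ref{a1}--\ref{a3} hold with $K$ free of the dimension.

Since $\Gamma=I$, the population least squares fit of the additive model to $Y_t$ is the orthogonal projection of $\Pi$ onto the Kronecker sums. By \eqref{binom}, it equals $a^kC_1^k\oplus b^kC_2^k$. Every edge of this fit is false, and every true edge is missing. Theorem~\ref{thm:main} recovers both cycles.

\subsection{Comparison with an observer of every step}

\begin{thm}\label{thm:low}
For each $\bar k$ there are $K_0$, $d_0$ and $c>0$ such that the following holds. Let $K\ge K_0$, $k\le\bar k$ and $\delta\le c$. For $j=1,2$, let
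\[
d_j\ge d_0,\qquad 1\le R_j\le d_j/4,\qquad 2d_j\le s_j\le d_j^{4/3},\qquad \alpha_j^2\ge R_j .
\]
Consider point sampling or flows, with $\Sigma=I$ and no measurement error. Take any estimator, even one that knows $k$ and sees all $k(2T+4)$ latent matrices. Then there is a parameter satisfying Assumptions~\ref{a1}--\ref{a4} under which, with probability at least $1/4$,
\[
e^2\ge c\sum_{j=1}^2\Big\{\frac{R_jd_j+s_j\log d_j}{T\,d_1d_2}+\frac{s_j\alpha_j^2}{d_j^3}\Big\}.
\]
There is also such a parameter under which the left side of \eqref{spec} is at least $c\delta$ for both signs, with probability at least $1/4$.
\end{thm}

Thus \eqref{spec} is minimax optimal. In the stated range, so is \eqref{rate} when $\log d_1\asymp\log d_2$. In particular, $T$ must be at least of order $d_1/d_2+d_2/d_1$ for the spectral error to be small.

\section{Discussion}\label{sec:disc}

The additive model was proposed because its row and column effects can be read separately. Our results show that these effects can still be recovered when the data are recorded too slowly, which is not so for the bilinear model. They can be recovered at the same rate as from complete data.

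Several questions remain open. Our constants depend on $\bar k$, and we have not optimized that dependence. Some growth is to be expected, since $\Phi^k$ decays geometrically. The weights in \eqref{obs} are common to all entries, so panels that mix stocks and flows are not covered. If $A$ or $B$ has low rank and no sparse part, Assumption~\ref{a2} holds only with $K$ growing in the dimension. Theorem~\ref{thm:id} still applies when the ranks are large enough relative to $k$, but we do not know the optimal rate there. Finally, Step 1 is a large semidefinite program, and a faster substitute would be useful in practice.

\begin{thebibliography}{99}\small
\bibitem{BM} S. Basu and G. Michailidis. Regularized estimation in sparse high-dimensional time series models. \emph{Ann. Statist.} 43, 2015.
\bibitem{CXY} R. Chen, H. Xiao and D. Yang. Autoregressive models for matrix-valued time series. \emph{J. Econometrics} 222, 2021.
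\bibitem{XSKM} Y. Xu, P. Sarkar, K. Khare and G. Michailidis. High-dimensional matrix autoregressions: a unified framework for structured regularization. arXiv:2612.32171, 2026.
\bibitem{Zhang} H.-F. Zhang. Additive autoregressive models for matrix valued time series. \emph{J. Time Series Anal.} 45, 2024.
\bibitem{GRC} D. Ghosh, S. Roy and N. Chakraborty. High-dimensional regularized additive matrix autoregressive model. arXiv:2506.01403, 2025.
\bibitem{GCR} D. Ghosh, N. Chakraborty and S. Roy. Regularized high-dimensional additive tensor autoregressive model. arXiv:2608.26366, 2026.
\bibitem{Phillips} P. C. B. Phillips. The problem of identification in finite parameter continuous time models. \emph{J. Econometrics} 1, 1973.
\bibitem{HS} L. P. Hansen and T. J. Sargent. The dimensionality of the aliasing problem in models with rational spectral densities. \emph{Econometrica} 51, 1983.
\bibitem{Gong} M. Gong, K. Zhang, B. Sch\"olkopf, D. Tao and P. Geiger. Discovering temporal causal relations from subsampled data. \emph{ICML}, 2015.
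\bibitem{TFS} A. Tank, E. Fox and A. Shojaie. Identifiability and estimation of structural vector autoregressive models for subsampled and mixed frequency time series. \emph{Biometrika} 106, 2019.
\bibitem{ADF} B. D. O. Anderson, M. Deistler, E. Felsenstein, B. Funovits, L. Koelbl and M. Zamani. Multivariate AR systems and mixed frequency data: g-identifiability and estimation. \emph{Econometric Theory} 32, 2016.
\bibitem{Hyt} A. Hyttinen, S. Plis, M. J\"arvisalo, F. Eberhardt and D. Danks. Causal discovery from subsampled time series data by constraint optimization. arXiv:1602.07970, 2016.
\bibitem{Mli} M. Mlikota. Identifying the latent frequency of autoregressive dynamics. arXiv:2608.13224, 2026.
\bibitem{VP} C. Van Loan and N. Pitsianis. Approximation with Kronecker products. In \emph{Linear Algebra for Large Scale and Real-Time Applications}, 1993.
\bibitem{Has} H. Hasegawa. Spectral quantized tensorization: one compressed log-spectrum for all powers of covariance and precision operators. arXiv:2612.01758, 2026.
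\bibitem{RK} R. Roy and T. Kailath. ESPRIT: estimation of signal parameters via rotational invariance techniques. \emph{IEEE Trans. Acoust. Speech Signal Process.} 37, 1989.
\bibitem{HLL} F. Han, H. Lu and H. Liu. A direct estimation of high dimensional stationary vector autoregressions. \emph{J. Mach. Learn. Res.} 16, 2015.
\bibitem{Wat} J. Watrous. Semidefinite programs for completely bounded norms. \emph{Theory Comput.} 5, 2009.
\bibitem{HT} U. Haagerup and S. Thorbj{\o}rnsen. Random matrices and K-theory for exact $C^*$-algebras. \emph{Doc. Math.} 4, 1999.
\bibitem{Pis} G. Pisier. Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.} 49, 2012.
\bibitem{JN} A. Juditsky and A. Nemirovski. Signal recovery by stochastic optimization. \emph{Autom. Remote Control} 80, 2019.
\bibitem{ANW} A. Agarwal, S. Negahban and M. Wainwright. Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. \emph{Ann. Statist.} 40, 2012.
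\bibitem{Nem} A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.} 15, 2004.
\end{thebibliography}

\appendix
\section{Proofs of the theoretical results}

\subsection*{Basic inequalities}

Every statement below has a counterpart with rows and columns exchanged. The definitions give
\begin{equation}\label{rules}
\cR_{yz'}(V)=\frac{YVZ'}{d_2},\qquad
\cR_{(U\otimes V)M}(Q)=U\,\cR_M(V'Q),\qquad
\|\cR_M(V)\|\le\|M\|\,|V| .
\end{equation}
The last bound follows from $|\ip M{U\otimes V}|\le\|M\|\,|U|_*|V|_*$ and $|V|_*\le|V|$.

If $L$ has rank at most $R$ and $S$ has at most $s$ non-zero entries, decomposability \cite{ANW} gives, for every $\Delta$,
\begin{equation}\label{dec}
\begin{aligned}
\|\Delta\|_*+\|L\|_*-\|L+\Delta\|_*&\le2\sqrt{2R}\,\|\Delta\|_F,\\
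\|\Delta\|_1+\|S\|_1-\|S+\Delta\|_1&\le2\sqrt s\,\|\Delta\|_F .
\end{aligned}
\end{equation}

By \eqref{yw}, $\Gamma\succeq\Sigma$ and Assumption~\ref{a3}, every matrix $Z$ with $N$ columns satisfies
\begin{equation}\label{pos}
\tr\big[ZG\,(Zg(\Phi))'\big]=\tr\big[Zg(\Phi)\,\Gamma\,(Zg(\Phi))'\big]\ge K^{-3}\|Z\|_F^2 .
\end{equation}

We use the standard bound $\big\|\,\|W\|\,\big\|_{L_p}\le C\sqrt{\kappa(n_1+n_2+p)}$ for a centered Gaussian $n_1\times n_2$ matrix $W$ whose vectorization has covariance at most $\kappa I$. Note also that $D/(Td_j)\le\delta^2$.

\begin{lem}\label{lem:conc}
Let Assumption~\ref{a1} hold and $\delta\le1$. Let $H=T^{-1}\sum_ty_{t-i}y_{t-j}'$ be computed in either half, with $i,j\in\{0,1,2\}$, and let $H_0=H-\E H$. Fix $V$ with $\|V\|\le1$, and fix at most $D^2$ pairs of unit vectors $(u,v)$. With high probability:
\begin{enumerate}
\item[(a)] $|H_0|_\vee\le C\delta$;
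\item[(b)] $\|\cR_{H_0}(V)\|\le C\sqrt{(d_1+\log D)/(Td_2)}\le C\delta$, and $|u'\cR_{H_0}(V)v|\le C\sqrt{\log D/(Td_2)}$ for all the given pairs;
\item[(c)] $|H|_\vee\le C$, and $\|\cR_H(Q)\|\le C\|Q\|$ for all $Q$ simultaneously.
\end{enumerate}
\end{lem}

\begin{proof}
The stacked observations form a Gaussian vector $\zeta$ with covariance at most $\kappa I$, where $\kappa\le C$. This is because they are obtained from white noise by filters of bounded norm. Write $H=\mathcal Q(\zeta,\zeta)$ with $\mathcal Q$ bilinear.

Let $\bar\zeta$ be an independent copy of $\zeta$. Then $\zeta_\pm=(\zeta\pm\bar\zeta)/\sqrt2$ are also independent copies, and
\[
\mathcal Q(\zeta,\zeta)-\mathcal Q(\bar\zeta,\bar\zeta)=\mathcal Q(\zeta_+,\zeta_-)+\mathcal Q(\zeta_-,\zeta_+).
\]
By Jensen's inequality, the $L_p$ norm of any seminorm of $H_0$ is at most twice that of $\mathcal Q(\zeta_+,\zeta_-)$. Adding independent centered Gaussian vectors to $\zeta_\pm$, to raise their covariances to $\kappa I$, can only increase this norm. It therefore suffices to bound the moments with $\cR_{H_0}$ replaced by
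\[
V\longmapsto\frac1{Td_2}\sum_{t=1}^TW_tV\tilde W_t',
\]
where all $W_t$ and $\tilde W_t$ are independent standard Gaussian $d_1\times d_2$ matrices. Markov's inequality then turns an $L_p$ bound into a bound that fails with probability at most $e^{-p}$.

(a) The norm of this map is $\|S\|/(T\sqrt N)$, where $S=\sum_tW_t\otimes\tilde W_t$. For an integer $p$ and $\omega\in\{1,\dots,T\}^{2p}$, let
\[
m_\omega=\E\tr\big(W_{\omega_1}W_{\omega_2}'\cdots W_{\omega_{2p-1}}W_{\omega_{2p}}'\big),\qquad
m_*=\E\tr(W_1W_1')^p .
\]
Wick's formula gives $0\le m_\omega\le m_*$. Since $\sum_tW_t$ has the law of $\sqrt T\,W_1$, we have $\sum_\omega m_\omega=T^pm_*$. Hence
\[
\E\|S\|^{2p}\le\E\tr(SS')^p=\sum_\omega m_\omega^2\le T^pm_*^2\le T^pd_1^2\,\{C(D+p)\}^{2p}.
\]
Take $p$ to be a large multiple of $D$.

(b) Condition on the $\tilde W_t$. The sum $\sum_tW_tV\tilde W_t'$ is then a Gaussian $d_1\times d_1$ matrix whose covariance is at most $\|(\tilde W_1,\dots,\tilde W_T)\|^2I$. Its spectral norm thus has $L_p$ norm at most $C\sqrt{(d_1+p)(d_1+Td_2+p)}$. In the same way, its $(u,v)$ coefficient has $L_p$ norm at most $C\sqrt{p(Td_2+p)}$. Take $p$ to be a large multiple of $\log D$, use $Td_2\ge D$, and apply a union bound.

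(c) We have $|\E H|_\vee\le\|\E H\|\le C$, so (a) gives the first claim. By (b) with $V=I$ and by \eqref{rules}, $\|\sum_tY_{t-i}Y_{t-i}'\|\le CTd_2$ for $i=0,1,2$. The second claim follows by the Cauchy--Schwarz inequality.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:id}}

The autocovariances determine $\Pi$, as $\Gamma_2\Gamma_1^{-1}$ or as $\Gamma_1\Gamma_0^{-1}$. So $\Pi=(A^\dagger\oplus B^\dagger)^{k^\dagger}$. By \eqref{binom},
\begin{equation}\label{Rpi}
\cR_\Pi(V)=\sum_{n=0}^k\binom kn\ip{B^n}V\,A^{k-n}.
\end{equation}
Since $\nu>k$, this map has rank $k+1$ and range $\cP_k(A)$. Composing with $P_0$ on the right removes the term $n=0$, while $P_0B,\dots,P_0B^k$ remain independent. So $\cR_\Pi P_0$ has range $\cP_{k-1}(A)$.

The second representation shows that the range of $\cR_\Pi$ consists of polynomials in $A^\dagger$. Hence $A$ is a polynomial in $A^\dagger$, and the minimal polynomial of $A^\dagger$ has degree at least $\nu$. The same holds for $B^\dagger$. As $k^\dagger<\nu$, the rank of $\cR_\Pi$ is also $k^\dagger+1$, so $k^\dagger=k$. Comparing ranges gives
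\[
\cP_k(A^\dagger)=\cP_k(A),\qquad \cP_{k-1}(A^\dagger)=\cP_{k-1}(A).
\]
Thus $A^\dagger=p(A)$ with $\deg p\le k$, and
\[
p(A)A^{k-1}\in A^\dagger\,\cP_{k-1}(A^\dagger)\subset\cP_k(A).
\]
The powers of $A$ up to $2k-1$ are independent, so $\deg p\le1$. Likewise, $B^\dagger$ is an affine function of $B$.

Therefore $A^\dagger\oplus B^\dagger=(aA\oplus bB)+a_0I$ for some scalars. The matrices $A^i\otimes B^j$ with $i,j\le k$ are independent, so $(ax+by+a_0)^k=(x+y)^k$ as polynomials. This forces $a_0=0$ and $a=b=\sigma$ with $\sigma^k=1$. The trace normalization completes the proof. \qed

\subsection*{Proof of Lemma \ref{lem:pi}}

Let $M=\sum U_i\otimes V_i\in\mathcal C$. For any $H$, $U$ and $V$,
\[
\ip{MH}{U\otimes V}=\sum_i\ip H{U_i'U\otimes V_i'V}
\le|H|_\vee\sum_i|U_i'U|\,|V_i'V|\le K_1|H|_\vee\,|U|\,|V| .
\]
The last step is the Cauchy--Schwarz inequality, with $\sum_i|U_i'U|^2\le K_1|U|^2$ and the same bound for $V$. So $|MH|_\vee\le K_1|H|_\vee$. By Lemma~\ref{lem:conc}(a) and \eqref{yw}, with high probability,
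\[
|(\hat G_+-M\hat G)-(\Pi-M)G|_\vee\le C\delta\qquad\text{for all }M\in\mathcal C .
\]
We have $\Pi\in\mathcal C$: in \eqref{binom}, take the factors $c_n(A/K)^{k-n}$ and $c_n(B/K)^n$ with $c_n^2=\binom knK^k$. Hence $\Pi$ is feasible when $C_0$ is large, and $\Delta=\hat\Pi-\Pi$ satisfies $|\Delta G|_\vee\le C\delta$.

Since $|\hat\Pi|_\wedge\le|\Pi|_\wedge$ and $\cR_\Pi$ has rank $k+1$, \eqref{dec} gives $|\Delta|_\wedge\le C|\Delta|$. Right multiplication by $U\otimes V$ increases $|\cdot|_\wedge$ by a factor of at most $\|U\|\|V\|$. So $|\Delta g(\Phi)|_\wedge\le C|\Delta|$. Now \eqref{pos} yields
\[
K^{-3}|\Delta|^2\le\ip{\Delta G}{\Delta g(\Phi)}\le|\Delta G|_\vee\,|\Delta g(\Phi)|_\wedge\le C\delta|\Delta| .
\]

Finally, by Assumption~\ref{a2}, the Gram matrices of $(A^n)_{n\le k}$ and $(B^n)_{n\le k}$ have eigenvalues in $[c,C]$. By \eqref{Rpi}, the $k+1$ non-zero singular values of $\cR_\Pi$ lie in $[c,C]$. Weyl's inequality gives $\hat k=k$ for small $\delta$. \qed

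\subsection*{Proof of Lemma \ref{lem:root}}

\emph{The subspaces.} By \eqref{Rpi} and Assumption~\ref{a2}, each of $P_0\cR_\Pi$ and $\cR_\Pi P_0$ has exactly $k$ non-zero singular values, all in $[c,C]$. Their ranges are $\mathcal U=P_0\cP_k(A)$ and $\mathcal W=\cP_{k-1}(A)$. By Wedin's theorem, the projections on $\hat{\mathcal U}$ and $\hat{\mathcal W}$ are within $C\epsilon$ of those on $\mathcal U$ and $\mathcal W$.

A unit element of $\hat{\mathcal U}$ or $\hat{\mathcal W}$ has the form $P_0\cR_M(V)$ or $\cR_M(V)$ with $|V|\le C$. By \eqref{rules}, its spectral norm is at most $C$. The same holds in $\mathcal U$ and $\mathcal W$.

\emph{The direction of $A$.} Define $q^\circ$ as in \eqref{shift}, with $\mathcal U$ and $\mathcal W$ in place of their estimates. Neither $q$ nor $q^\circ$ depends on the choice of basis, so we may choose the two bases within $C\epsilon$ of each other. For unit $Z\in\hat{\mathcal U}$ and $Z^\circ\in\mathcal U$, the spectral bounds then give
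\begin{equation}\label{qq}
|q(Z)-q^\circ(Z^\circ)|\le C(\epsilon+|Z-Z^\circ|).
\end{equation}
Note that $\R I+\mathcal U=\cP_k(A)$, so $q^\circ(P_0A)=0$. Conversely, write $Z^\circ=p(A)$ with $\deg p\le k$. Since $A^{k-1}\in\mathcal W$, Assumption~\ref{a2} gives
\[
q^\circ(Z^\circ)\ge c\dist\big(p(A)A^{k-1},\cP_k(A)\big)
\ge c\Big(\sum_{j\ge2}p_j^2\Big)^{1/2}\ge c\dist(Z^\circ,\R P_0A).
\]
Some unit element of $\hat{\mathcal U}$ is within $C\epsilon$ of $P_0A/|P_0A|$. So $q(Z_1)\le C\epsilon$ by \eqref{qq}. Also, $Z_1$ is within $C\epsilon$ of a unit $Z^\circ\in\mathcal U$, and \eqref{qq} gives $q^\circ(Z^\circ)\le C\epsilon$. Hence $|Z_1-\bar Z_1|\le C\epsilon$, where $\bar Z_1=\pm P_0A/|P_0A|$. Similarly, $|Z_2-\bar Z_2|\le C\epsilon$, where $\bar Z_2=\pm B/|B|$.

\emph{Scales and shift.} Write $A=\bar a\bar Z_1+\bar a_0I$ and $B=\bar b\bar Z_2$. These coefficients are bounded, and $|\bar a|,|\bar b|\ge1/K$. The matrices $\bar Z_1^i\otimes\bar Z_2^j$ with $i+j\le k$ therefore have a Gram matrix with eigenvalues in $[c,C]$. Each is within $C\epsilon$ of $Z_1^i\otimes Z_2^j$.

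It follows that the $\pi_{ij}$ are within $C\epsilon$ of the coefficients of $(\bar ax+\bar by+\bar a_0)^k$. In particular, $\pi_{k,0}$, $\pi_{k-1,1}$ and $\pi_{k-1,0}$ are within $C\epsilon$ of $\bar a^k$, $k\bar a^{k-1}\bar b$ and $k\bar a^{k-1}\bar a_0$. Hence $|a-\sigma\bar a|\le C\epsilon$ for a sign with $\sigma^k=1$. Since $\sigma^{k-1}=\sigma$, the bounds on $\tilde A$ and $\tilde B$ follow.

\emph{The derivative.} So far we have used only $\tr B=0$, the bounds on $\|A\|$ and $\|B\|$, and Assumption~\ref{a2}. For $h\in\mathbb H$ and small $t$, these hold for both $\theta_0$ and $\theta_0+th$, with $2K$ in place of $K$. Apply Step 2 to $M=\Pi_{\theta_0+th}$. The output equals $\pm(\theta_0+th)$, by the case $\epsilon=0$. It is also within $C|M-\Pi|$ of $\pm\theta_0$. Since $\theta_0\ne0$, the signs agree for small $t$. Therefore $|th|\le C|\Pi_{\theta_0+th}-\Pi_{\theta_0}|$, and we let $t\to0$. \qed

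\subsection*{Proof of Lemma \ref{lem:mono}}

\emph{A uniform approximation.} Fix $\theta=(U,V)\in\mathcal B$ and $h$. Consider $W_1\otimes W_2$, where $W_1$ is a product of copies of $U$ and $U'$, $W_2$ is a product of copies of $V$ and $V'$, and there are at most $4k$ factors in all. Replace exactly two of the factors by the matching component of $h$ or its transpose. Call the result a \emph{word}, and denote it by $\Omega_\theta(h)$. We claim that, with high probability, for $H\in\{\hat G,\hat G_+\}$ and uniformly in $\theta$, $h$ and the word,
\begin{equation}\label{word}
|\ip H{\Omega_\theta(h)}-\ip{\E H}{\Omega_{\theta_0}(h)}|\le C\sqrt\delta\,|h|^2 .
\end{equation}

Suppose first that both replaced factors are in $W_1$. Then $|W_1|_*\le C|h|^2$ by H\"older's inequality, and
\[
|\ip H{W_1\otimes W_2}|\le|W_1|_*\,\|\cR_H(W_2)\| .
\]
Change the other factors from $\theta$ to $\theta_0$ one at a time. Each change inserts a factor of spectral norm at most $2\sqrt\delta$. By Lemma~\ref{lem:conc}(c), it costs at most $C\sqrt\delta|h|^2$. At $\theta_0$, the matrix $W_2$ is one of boundedly many fixed products of $B$ and $B'$. By Lemma~\ref{lem:conc}(b), replacing $H$ by $\E H$ then costs at most $C\delta|h|^2$. The case where both replaced factors are in $W_2$ is symmetric.

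If there is one in each, then $|W_1|\,|W_2|\le C|h|^2$ and $|\ip H{W_1\otimes W_2}|\le|H|_\vee|W_1|\,|W_2|$. The same argument applies, with parts (c) and (a) of Lemma~\ref{lem:conc}. This proves \eqref{word}.

\emph{Monotonicity.} Put $Q_\gamma(h)=\ip{\dot\Pi_{\theta_0}[h]G}{J_{\theta_0,\gamma}[h]}$. The polynomial $g$ is admissible. By \eqref{pos} and Lemma~\ref{lem:root}, there is a constant $\mu>0$ with $Q_g(h)\ge4\mu|h|^2$ on $\mathbb H$.

For admissible $\gamma$, the quadratic form in \eqref{gam} is a linear combination of words paired with $\hat G$, with bounded coefficients. By \eqref{word}, it is within $C\sqrt\delta|h|^2$ of $Q_\gamma(h)$. The choice of $\hat\gamma$ therefore gives $Q_{\hat\gamma}(h)\ge2\mu|h|^2$ on $\mathbb H$, for small $\delta$.

Next,
\[
\ip{F(\theta)}h=\ip{\hat G}{\Pi_\theta'J_{\theta,\hat\gamma}[h]}-\ip{\hat G_+}{J_{\theta,\hat\gamma}[h]} .
\]
Its derivative in $\theta$ in the direction $h$ is also a bounded combination of words paired with $\hat G$ and $\hat G_+$. Replace these two matrices by their means, and $\theta$ by $\theta_0$. The result is $Q_{\hat\gamma}(h)$, because the remaining term contains the factor $\Pi G-G_+=0$. By \eqref{word}, the derivative is at least $\mu|h|^2$ for $\theta\in\mathcal B$ and $h\in\mathbb H$. Integrating along the segment from $\bar\theta$ to $\theta$ proves the first claim.

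\emph{The noise.} Let $\Xi=\Pi\hat G-\hat G_+=\Pi(\hat G-G)-(\hat G_+-G_+)$. The matrix $J_{\theta_0,\hat\gamma}[(h_1,0)]$ is a bounded combination of terms $A^ih_1A^j\otimes B^l$. So $F_1(\theta_0)$ is a bounded combination of terms $A'^i\cR_\Xi(B^l)A'^j$.

By \eqref{binom} and \eqref{rules}, each of these is a bounded combination of terms $M_1\cR_{H_0}(V)M_2$. Here $H_0$ is $\hat G-G$ or $\hat G_+-G_+$, and $(M_1,V,M_2)$ ranges over a fixed list, of bounded length, of matrices with bounded spectral norm. Only the coefficients depend on $\hat\gamma$. Lemma~\ref{lem:conc}(b) gives
\[
\|F_1(\theta_0)\|\le C\sqrt{\frac{d_1+\log D}{Td_2}},\qquad
\|F_1(\theta_0)\|_\infty\le C\sqrt{\frac{\log D}{Td_2}} .
\]
The same argument applies to $F_2$. Neither $\mu$ nor this $C$ depends on $C_0$, so the stated inequalities hold when $C_0$ is large.

For even $k$, replace $\theta_0$ by $-\theta_0$ and $g(x)$ by $g(-x)$. This changes neither $\Pi$, nor $G$, nor the events used above. \qed

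\subsection*{Proof of Theorem \ref{thm:main}}

The condition on $T$ makes $\delta$ as small as required. By Lemmas~\ref{lem:pi} and \ref{lem:root}, with high probability,
\[
\hat k=k,\qquad \|\tilde A\|,\|\tilde B\|\le C,\qquad |\tilde A-\sigma A|+|\tilde B-\sigma B|\le C\delta .
\]
This event and the sign $\sigma$ depend only on the first half. As in the last paragraph of the preceding proof, we may take $\sigma=1$.

\emph{Separating the halves.} Let $X_0^*$ be an independent copy of $X_0$. Run \eqref{latent}--\eqref{obs} from $X_0^*$, with the same $E_s$ and $\eta_t$ for $s,t\ge1$. The resulting $(Y_t^*)_{t\ge1}$ has the law of the second half and is independent of the first half. Moreover,
\[
y_t-y_t^*=\sum_{j=0}^{k-1}w_j\Phi^{kt-j}(x_0-x_0^*).
\]
Since $\sum_j\|\Phi^j\|\le K$, the Gaussian norm bound and Minkowski's inequality give $\sum_{t\ge1}\|Y_t-Y_t^*\|\le C\sqrt D$ with high probability.

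Let $H$ be $\hat G$ or $\hat G_+$, and let $H^*$ be its version computed from $Y^*$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:conc}(c),
\[
\|\cR_{H-H^*}(V)\|\le C\sqrt{D/(Td_2)}\,\|V\|\le C\delta\|V\|\qquad\text{for all }V .
\]
Apply Lemma~\ref{lem:conc}(b) to $H^*$, conditionally on the first half. We obtain $\|\cR_{H-\E H}(V)\|\le C\delta$ for each matrix $V=\tilde B'^n\tilde B^l$ used in Step 3.

\emph{The spectral bound.} Define $\mathsf G^\circ$ and $\mathsf b^\circ$ as in Step 3, with $(G,G_+,B)$ in place of $(\hat G,\hat G_+,\tilde B)$. We have $|\tilde B'^n\tilde B^l-B'^nB^l|\le C\delta$. The previous paragraph and the last bound in \eqref{rules} give
\[
\|\mathsf G-\mathsf G^\circ\|+\|\mathsf b-\mathsf b^\circ\|\le C\delta .
\]
By \eqref{yw}, \eqref{binom} and \eqref{rules}, $\mathsf b^\circ=\mathsf U\mathsf G^\circ$, where $\mathsf U$ is the block row with blocks $\binom knA^{k-n}$.

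We next bound the smallest singular value of $\mathsf G^\circ$. For $u=(u_0,\dots,u_k)$ with $u_n\in\R^{d_1}$, put $Z=\sum_nu_n'\otimes B^n$. Expanding $g(\Phi)$ shows that $Zg(\Phi)=\sum_{l\le3k}v_l'\otimes B^l$ for some $v$ with $\|v\|\le C\|u\|$. By \eqref{pos}, and Assumption~\ref{a2} applied to each coordinate of the $u_n$,
\[
u'\mathsf G^\circ v=\frac1{d_2}\tr\big[ZG(Zg(\Phi))'\big]\ge\frac{\|Z\|_F^2}{K^3d_2}\ge K^{-5}\|u\|^2 .
\]
Thus $\|u'\mathsf G^\circ\|\ge c\|u\|$, and the same holds for $\mathsf G$ when $\delta$ is small. Therefore
\[
\|\mathsf b\mathsf G'(\mathsf G\mathsf G')^{-1}-\mathsf U\|
=\|(\mathsf b-\mathsf U\mathsf G)\,\mathsf G'(\mathsf G\mathsf G')^{-1}\|\le C\delta .
\]
Block $k-1$ of $\mathsf U$ is $kA$. Together with the symmetric argument for $B$, this proves \eqref{spec}.

\emph{The four components.} For small $\delta$, \eqref{spec} shows that the true $\xi_0$ lies in $\mathcal K$, that $\check\theta\in\mathcal B$, and that $\theta(\mathcal K)\subset\mathcal B\cap\mathbb H$. Let $h=\theta(\hat\xi)-\theta_0$, $\Delta_{L_j}=\hat L_j-L_j$ and $\Delta_{S_j}=\hat S_j-S_j$. Take $\xi=\xi_0$ in \eqref{vi} and use Lemma~\ref{lem:mono}:
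\[
\mu|h|^2\le-\ip{F(\theta_0)}h+\pen(\xi_0)-\pen(\hat\xi).
\]
Since $\|\Delta_{L_j}\|_\infty\le2\alpha_j/d_j$,
\[
\|\Delta_{L_j}+\Delta_{S_j}\|_F^2\ge\|\Delta_{L_j}\|_F^2+\|\Delta_{S_j}\|_F^2-\frac{4\alpha_j}{d_j}\|\Delta_{S_j}\|_1 .
\]
Let $E^2=\sum_j(\|\Delta_{L_j}\|_F^2+\|\Delta_{S_j}\|_F^2)/d_j$, so that $e^2\le E^2$. The bounds on $F(\theta_0)$ in Lemma~\ref{lem:mono}, followed by \eqref{dec}, give
\begin{align*}
\mu E^2&\le\pen(\hat\xi-\xi_0)+\pen(\xi_0)-\pen(\hat\xi)\\
&\le\sum_j\frac2{d_j}\Big(\lambda_{L_j}\sqrt{2R_j}\,\|\Delta_{L_j}\|_F+\lambda_{S_j}\sqrt{s_j}\,\|\Delta_{S_j}\|_F\Big).
\end{align*}
By the Cauchy--Schwarz inequality, $E^2\le C\sum_j(R_j\lambda_{L_j}^2+s_j\lambda_{S_j}^2)/d_j$. Substituting the tuning parameters and using $R_j\le s_j$ gives \eqref{rate}. \qed

\subsection*{Proof of Theorem \ref{thm:low}}

Here constants depend only on $\bar k$. Let $\Lambda_j$ be diagonal of order $d_j$, with equally spaced entries from $-1/16$ to $1/16$. Put $A_0=I/2+\Lambda_1$ and $B_0=\Lambda_2$. The Gram matrices of their first $2\bar k$ powers converge to positive definite limits as $d_j\to\infty$. So, for large $K_0$ and $d_0$, Assumptions~\ref{a1}--\ref{a3} hold for $(A_0+\Delta,B_0)$ whenever $\|\Delta\|\le c_1$, where $c_1\le1/8$ is a small constant. In this range, $\|\Phi-I/2\|\le1/4$.

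The Kullback--Leibler divergence between the latent paths under $(A_0+\Delta,B_0)$ and $(A_0,B_0)$ is at most
\begin{equation}\label{kl}
CT\,d_2\|\Delta\|_F^2 .
\end{equation}
Indeed, each transition contributes at most $C\|\Delta\otimes I\|_F^2$. So does the initial law, because $\Gamma=\sum_j\Phi^j\Phi'^j$ has eigenvalues in $[1,C]$ and is Lipschitz in $\Phi$ for the Frobenius norm.

We prove the three terms for $j=1$ separately. The perturbations $\Delta$ below have zero diagonal, so the same constructions apply to $B$. A sum of six terms is at most six times the largest, which then gives the theorem. The two families used with Fano's inequality lie close to $A_0$ and far from $-A_0$, so the sign in the loss plays no role. Let $c_2$ be a small constant.

\emph{Low-rank term.} Let $n=\lfloor d_1/2\rfloor$ and $t^2=c_2R_1/(NT)$. At least half of the matrices $\Theta\in\{\pm1\}^{n\times R_1}$ satisfy $\|\Theta\|\le C\sqrt n$. A Hamming ball of radius $nR_1/4$ contains a fraction at most $e^{-nR_1/8}$ of all sign matrices. A greedy choice therefore gives at least $e^{nR_1/8}/2$ such matrices at mutual distance at least $nR_1/4$.

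Let $S_1=A_0$. Let $L_1=\Delta$ contain $\lfloor n/R_1\rfloor$ copies of $t\Theta$, side by side in its upper right $n\times n$ corner, and zeros elsewhere. Then $\|\Delta\|\le C\delta\le c_1$ and $\|\Delta\|_\infty=t\le\alpha_1/d_1$. The divergence \eqref{kl} is at most $Cc_2R_1d_1$. Distinct members are at squared Frobenius distance at least $ct^2d_1^2$. For small $c_2$, Fano's inequality gives $e^2\ge cR_1d_1/(NT)$ with probability at least $1/4$ under some member.

With $R_1=1$, the differences have rank at most two. Their spectral norms are then at least $c\sqrt{d_1/(Td_2)}$. With the symmetric bound for $B$, this proves the claim about \eqref{spec}.

\emph{Sparse term.} Let $r=\lfloor s_1/d_1\rfloor-1$, $b=\lceil d_1^{1/6}\rceil$ and $t^2=c_2\log d_1/(Td_2)$. In each row, divide the $rb$ positions that cyclically follow the diagonal into $r$ groups of size $b$. Let $\Delta$ have the entry $t$ at one position in each group, and zeros elsewhere. Take $L_1=0$ and $S_1=A_0+\Delta$.

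Bounding row and column sums gives $\|\Delta\|\le tr\sqrt b\le C\delta\le c_1$, since $r\le d_1^{1/3}$ and $Td_2\ge d_1/\delta^2$. The choices form words of length $rd_1$ over $b$ letters. A Hamming ball of radius $rd_1/2$ contains a fraction at most $(2/\sqrt b)^{rd_1}$ of them. So there are at least $\exp(c\,rd_1\log d_1)$ choices at mutual distance at least $rd_1/2$. The divergence \eqref{kl} is at most $Cc_2rd_1\log d_1$. Fano's inequality gives $e^2\ge ct^2r\ge c\,s_1\log d_1/(NT)$.

\emph{Separation term.} We follow \cite{ANW}. Let $L$ equal $\alpha_1/d_1$ on a square block of side $\lfloor\sqrt{s_1-d_1}\rfloor$, and zero elsewhere. The pairs $(L_1,S_1)=(0,A_0)$ and $(L,A_0-L)$ both satisfy Assumption~\ref{a4} and give the same law. Under one of them, with probability at least $1/2$,
\[
e^2\ge\frac{\|L\|_F^2}{4d_1}\ge c\,\frac{s_1\alpha_1^2}{d_1^3}.
\]
This completes the proof. \qed

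\end{document}
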